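# Generic Stability in Fully Convex Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel programs whose lower-level problem is convex jointly in the leader's variable $x\in\mathbb R^n$ and the follower's variable $y$. Suppose that the data are semialgebraic, or of class $C^{n+2}$ with active constraint gradients linearly independent in $(x,y)$. We prove that, for almost every linear cost vector of the follower, lower-level solutions are unique and have locally uniform quadratic growth at *all* interior feasible $x$ simultaneously. They are locally Hölder continuous there with the sharp exponent $1/2$. If the objective is $C^2$ and the constraints are linear or independent of $x$, they are locally Lipschitz, and optimality conditions hold without partial calmness for every locally Lipschitz upper-level objective and every closed set of leader's decisions. For unconstrained lower-level problems of class $C^k$, $k\ge2$, we determine the smoothness needed. Simultaneous uniqueness is guaranteed for almost every cost exactly when $k\ge n$, and quadratic growth exactly when $k\ge n+2$. For $k=n+1$ the critical growth exponent is $4n$.

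## 1 Introduction

Consider the bilevel program (BPO):
$$\min_{x,y}F(x,y)\quad\text{subject to}\quad x\in X,\ y\in S_c(x),$$
where $X\subseteq\mathbb R^n$ is closed and $S_c(x)\subseteq\mathbb R^m$ is the solution set of the lower-level problem
$$\varphi_c(x):=\inf_y f_c(x,y),\qquad f_c(x,y):=f(x,y)-\langle c,y\rangle. \tag{1}$$
We call $c$ the cost vector. Constraints $y\in K(x)$ are included in $f$ through the value $+\infty$, and $D$ is the set of $x$ for which (1) is feasible. The optimistic and pessimistic problems minimize over $X$, respectively, the infimum and the supremum of $F(x,\cdot)$ on $S_c(x)$.

Dempe, Dutta and Mordukhovich [6] distinguish *partially convex* lower-level problems, where $f$ is convex in $y$, from *fully convex* ones, where $f$ is convex in $(x,y)$. For the first class they derive optimality conditions under a coderivative qualification condition. For the second they assume the partial calmness of Ye and Zhu [25] and, for their simplest conditions, inner semicontinuity of the solution map. Partial calmness is restrictive for nonlinear problems; see Henrion and Surowiec [12]. This leaves the question of what full convexity itself contributes, and whether a typical follower is stable enough to make such hypotheses unnecessary.

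The generic nondegeneracy theorems of Spingarn and Rockafellar [23], Bolte, Daniilidis and Lewis [3], and Drusvyatskiy, Ioffe and Lewis [8] do not answer this question. Applied to (1), they exclude a null set of costs that depends on $x$. But the leader chooses $x$ knowing $c$, and may choose an exceptional point. For partially convex problems such points persist. With $f=-xy$ on $0\le y\le1$, or with $f=y^4/4-xy$, the follower is degenerate at $x=-c$ for every $c$.

Genericity results in bilevel programming therefore allow singularities. Jongen and Shikhman [15] classify them for $n=1$. Ke, Yao, Ye and Zhang [16] prove generic partial calmness of a combined reformulation, also for $n=1$. Bolte, Le, Pauwels and Vaiter [4] point to the lack of a generic qualification condition and obtain a piecewise one. See Jiang, He, Hong and Zhang [14] for a recent discussion of lower-level regularity assumptions.

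We show that full convexity removes this persistent loss of uniqueness and quadratic growth, in every dimension. For semialgebraic data, and for $C^{n+2}$ data with jointly independent active constraint gradients, a single null set of costs serves for all $x\in\operatorname{int}D$ (Theorem 3.1). Outside this set the optimistic and pessimistic problems coincide on $\operatorname{int}D$. When the constraints do not depend on $x$, the qualification condition of [6] then holds at every feasible point, whatever $F$ and $X$ are (Theorem 3.2). No strongly convex term is added to the model.

We also find how much smoothness this requires. The table describes finite convex functions $f$ of class $C^k$, $k\ge2$. Each property is required at all $x$, and growth is locally uniform in $x$.

| Smoothness | Holds for almost every $c$ | Can fail on an open set of $c$ |
|---|---|---|
| $k\ge n+2$ | quadratic growth | |
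| $k=n+1$ | growth of every order $\gamma>4n$ | growth of any given order $\gamma<4n$ |
| $k=n$ | uniqueness | growth of any given order |
| $k\le n-1$ | | uniqueness |

The thresholds do not depend on $m$. The positive statements for $k=2$ also hold on $\operatorname{int}D$ for arbitrary closed convex data, with no smoothness. We do not decide the endpoint $\gamma=4n$.

Section 2 collects the tools. Section 3 proves the stability theorem and the optimality conditions, and gives examples showing their limits. Section 4 establishes the table.

## 2 Tools from variational analysis and Sard theory

Unless stated otherwise, $f:\mathbb R^n\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and $n,m\ge1$. We write $z=(x,y)$ and put $S_c(x)=\emptyset$ for $x\notin D$. The symbols $\delta_C$, $N_C$ and $\partial$ denote the indicator function, the basic (limiting) normal cone and the basic subdifferential; see Rockafellar and Wets [21]. With $G:=\operatorname{gph}\partial f$, the second-order subdifferential is
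$$\partial^2f(z\,|\,z^*)(\zeta):=\{\zeta^*:(\zeta^*,-\zeta)\in N_G(z,z^*)\}.$$

By the definition of a convex subgradient,
$$\Gamma_c:=\{(x,y,p):(p,c)\in\partial f(x,y)\}=\{(x,y,p):y\in S_c(x),\ p\in\partial\varphi_c(x)\}.$$
This set is closed. Since $\varphi_c$ is convex, every $(x,y)\in\operatorname{gph}S_c$ with $x$ in the relative interior of $D$ extends to a point of $\Gamma_c$.

**Definition 2.1** The cost $c$ has *unique reactions* if $S_c(x)=\{y\}$ for all $(x,y,p)\in\Gamma_c$. It has *growth of order* $\gamma$ if for every compact $B\subseteq\Gamma_c$ there are $\alpha,\rho>0$ such that
$$f_c(x,y+v)\ge\varphi_c(x)+\alpha|v|^\gamma\quad\text{for all }(x,y,p)\in B,\ |v|\le\rho .$$

Growth of any order implies unique reactions. It suffices to verify growth near each point of $\Gamma_c$.

Let $e(w):=\min_z\{f(z)+\frac12|z-w|^2\}$ be the Moreau envelope, and let $P(w)$ be the minimizer. The function $e$ is convex, $\nabla e=I-P$ is $1$-Lipschitz, and $w\mapsto(P(w),w-P(w))$ is a bi-Lipschitz map of $\mathbb R^{n+m}$ onto $G$. Where $P$ is differentiable, its Jacobian is symmetric with eigenvalues in $[0,1]$.

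For $(x,y,p)\in\Gamma_c$ and $w=(x+p,y+c)$ we have $\nabla e(w)=(p,c)$. Testing the definition of $e(w+(0,v))$ with $(x,y+v)$ gives
$$f_c(x,y+v)-\varphi_c(x)\ge e(w+(0,v))-e(w)-\langle c,v\rangle. \tag{2}$$
Thus both properties in Definition 2.1 pass from $e$ to $f$.

We use three forms of Sard's theorem.

**(S1)** (Federer [10, 3.4.3]) Let $g$ be a $C^l$ map, $l\ge1$, on an open subset of $\mathbb R^N$, and let $0\le\nu<N$. The image of $\{\operatorname{rank}\nabla g\le\nu\}$ has zero Hausdorff measure in dimension $\nu+(N-\nu)/l$. In particular, the critical values of a map into $\mathbb R^m$ form a null set if $l\ge N-m+1$.

**(S2)** (Bates [2]) A real function of two variables with locally Lipschitz gradient has a null set of critical values.

**(S3)** (Yomdin [26]) Let $u$ be a real $C^k$ function, $k\ge2$, on a closed ball in $\mathbb R^n$, and let $0<r\le1$. Then $u(\{|\nabla u|\le r^{k-1}\})$ is covered by at most $Cr^{-n}$ intervals of length $r^k$. The constant depends only on $n$, $k$, the ball and a bound on the $C^k$ norm.

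For $n=1$ and $k=2$, (S3) also holds when $u'$ is only Lipschitz, as one sees by dividing the domain into intervals of length $r$.

**Definition 2.2** The function $f$ is *stratifiable* if each point of $G$ has an open neighborhood in which $G$ is a finite disjoint union of $C^{n+1}$ submanifolds, called strata, satisfying Whitney's condition (a). This condition says that if points of one stratum converge to a point of a stratum $M$, and their tangent spaces converge to $T$, then $T$ contains the tangent space of $M$ at the limit.

**Proposition 2.1** *Let $f_0$ be a finite convex $C^{n+2}$ function. Then $f=f_0+h$ is stratifiable in each of the following cases:*

*i) $h$ is proper, lower semicontinuous, convex and semialgebraic or, more generally, definable in an o-minimal structure;*

*ii) $h$ is the indicator of a nonempty set $\{g_1\le0,\dots,g_l\le0\}$, where the $g_i$ are convex and $C^{n+2}$, and at each feasible point the active gradients $\nabla g_i(x,y)\in\mathbb R^{n+m}$ are linearly independent.*

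**Proof:** In case i), $\operatorname{gph}\partial h$ is definable and has a finite $C^{n+1}$ Whitney stratification by [7]. The $C^{n+1}$ diffeomorphism $(z,z^*)\mapsto(z,z^*+\nabla f_0(z))$ carries it onto $G$.

In case ii), work near a feasible point and discard the inactive constraints. Then $G$ is the image of $\{(z,\lambda):g_i(z)\le0\le\lambda_i,\ \lambda_ig_i(z)=0\}$ under the $C^{n+1}$ embedding
$$(z,\lambda)\mapsto\Big(z,\nabla f_0(z)+\sum_i\lambda_i\nabla g_i(z)\Big).$$
Partition this set by the signs of the $g_i$ and $\lambda_i$. These functions belong to a local coordinate system, so condition (a) holds. □

Case i) needs no constraint qualification and includes linear, second-order cone and semidefinite constraints. Case ii) does not require independence of the partial gradients $\nabla_yg_i$. Its independence assumption is automatic for resource constraints $g(y)\le x$.

## 3 Stratifiable lower-level problems

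Let $f$ be stratifiable. Cover $G$ by countably many neighborhoods as in Definition 2.2. Let $\Sigma\subseteq\mathbb R^m$ be the union, over all their strata, of the critical values of the projection $\Pi(x,y,p,q):=q$. The strata have dimension at most $n+m$, so $\Sigma$ is null by (S1). If $f$ is definable, we use one finite definable stratification, and then $\Sigma$ is definable of dimension less than $m$.

**Theorem 3.1** *Let $f$ be stratifiable and $c\notin\Sigma$.*

*i) For each $(\bar x,\bar y,\bar p)\in\Gamma_c$ there is $\kappa>0$ such that any two points $(x,y,p,q)$ and $(x',y',p',q')$ of $G$ near $(\bar x,\bar y,\bar p,c)$ satisfy*
$$|y-y'|^2\le\kappa\big(|x-x'|^2+\langle x-x',p-p'\rangle+\langle y-y',q-q'\rangle\big). \tag{3}$$

*ii) The cost $c$ has unique reactions and growth of order $2$.*

*Suppose further that $\Gamma_c\ne\emptyset$, as is the case when (1) is solvable for one $x\in\operatorname{int}D$.*

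*iii) The map $(x,y,p)\mapsto x+p$ is a bijection of $\Gamma_c$ onto $\mathbb R^n$ with locally Lipschitz inverse.*

*iv) On $\operatorname{int}D$ we have $S_c(x)=\{s_c(x)\}$, where $s_c$ is locally Hölder continuous with exponent $1/2$.*

*v) The map $s_c$ is locally Lipschitz on $\operatorname{int}D$ if $f=f_0(x,y)+\delta_K(y)$ or $f=f_0+\delta_C$. Here $f_0$ is finite, convex and $C^2$, the set $K$ is closed and convex, and $C\subseteq\mathbb R^{n+m}$ is a convex polyhedron.*

**Proof:** i) The projection $\Pi$ maps the tangent space of the stratum at $(\bar x,\bar y,\bar p,c)$ onto $\mathbb R^m$. Hence there is $L$ such that, at every nearby point of $G$, each $\eta\in\mathbb R^m$ is the image under $\Pi$ of a vector of norm at most $L|\eta|$ tangent to the stratum through that point. Otherwise a sequence of tangent spaces to one stratum would converge to a space on which $\Pi$ is not onto, contrary to condition (a).

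Take $w$ in a small ball around $\bar w=(\bar x+\bar p,\bar y+c)$ such that $A=\nabla P(w)$ exists. The form
$$b(\omega,\omega'):=\langle A\omega,(I-A)\omega'\rangle$$
is symmetric and positive semidefinite. By the chain rule, each tangent vector to the stratum through $(P(w),w-P(w))$ has the form $(A\omega',(I-A)\omega')$.

Given $\omega\in\mathbb R^{n+m}$, write $A\omega=(\xi,\eta)$. Choose such a tangent vector of norm at most $L|\eta|$ with $(I-A)\omega'=(\pi,\eta)$. Then
$$b(\omega,\omega')=\langle\xi,\pi\rangle+|\eta|^2,\qquad b(\omega',\omega')\le L^2|\eta|^2 .$$
The Cauchy–Schwarz inequality for $b$ yields $|\eta|\le L\big(b(\omega,\omega)^{1/2}+|\xi|\big)$. With $\kappa=2L^2$ we obtain
$$|\eta|^2\le\kappa\big(b(\omega,\omega)+|\xi|^2\big)=\kappa\big(\langle A\omega,\omega\rangle-|\eta|^2\big). \tag{4}$$

For almost every pair $w,w'$ in the ball, $P$ is differentiable almost everywhere on the segment joining them. Let $(x,y,p,q)$ and $(x',y',p',q')$ be the corresponding points of $G$. Put $\omega=w-w'$ and average (4) over the segment. The average of $A\omega$ is $z-z'$, so Jensen's inequality gives
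$$|y-y'|^2\le\kappa\big(\langle z-z',w-w'\rangle-|y-y'|^2\big).$$
Since $w=(x+p,y+q)$, this is (3). Continuity extends it to all pairs in the ball.

ii) Apply (3) with $w-w'=(0,v)$. Then $p-p'=-(x-x')$, so $|y-y'|^2\le\kappa\langle y-y',q-q'\rangle$. As $v=(y-y')+(q-q')$, it follows that
$$\langle v,q-q'\rangle\ge|q-q'|^2\ge(1+\kappa)^{-2}|v|^2 .$$
Since $q=\nabla_ye(w)$, the envelope is uniformly strongly convex in its second argument near $\bar w$. Now (2) gives quadratic growth near $(\bar x,\bar y,\bar p)$.

iii) By ii), some $S_c(\bar x)$ is a singleton. All nonempty sublevel sets of $f_c$ have the same recession cone [19, Theorem 8.7], and this cone therefore contains no vector $(0,v)\ne0$. Hence the sets $\{|x|\le\rho,\ f_c\le\alpha\}$ are compact. By [21, Theorem 1.17], $\varphi_c$ is proper and lower semicontinuous, and $S_c(x)\ne\emptyset$ on $D$.

For $u\in\mathbb R^n$ let $x(u)$ be the proximal point of $\varphi_c$ at $u$, let $p(u)=u-x(u)$, and let $y(u)$ be the unique element of $S_c(x(u))$. This defines the required inverse. The value $\varphi_c(x(u))$ is continuous in $u$, so $y(u)$ is locally bounded. Since $\Gamma_c$ is closed, $y(u)$ is continuous.

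Fix a closed ball in $\mathbb R^n$. By (3) and compactness there is $\kappa$ such that
$$|y(u)-y(u')|^2\le\kappa\langle x(u)-x(u'),u-u'\rangle \tag{5}$$
for all sufficiently close $u,u'$ in the ball. For an arbitrary pair, divide the segment into $l$ equal short pieces, with increments $\Delta_jx$ and $\Delta_jy$. Then
$$\Big|\sum_j\Delta_jy\Big|^2\le l\sum_j|\Delta_jy|^2\le\kappa\Big\langle\sum_j\Delta_jx,\ u-u'\Big\rangle .$$
So (5) holds on the whole ball. As $x(u)$ is $1$-Lipschitz, iii) follows.

iv) On a compact subset of $\operatorname{int}D$ the sets $\partial\varphi_c(x)$ are nonempty and uniformly bounded. The corresponding points $u=x+p$ lie in one ball, and (5) gives the Hölder estimate.

v) Work over a closed ball in $\operatorname{int}D$. By (5), a Lipschitz estimate holds for all pairs satisfying
$$\langle x-x',p-p'\rangle\le L|x-x'|\,|z-z'| \tag{6}$$
with a fixed $L$. In the first case $p=\nabla_xf_0(z)$, so (6) holds for all pairs.

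In the second case, suppose that $z$ and $z'$ lie in the relative interior of the same face of $C$, with parallel subspace $E$. Both $(p,c)-\nabla f_0(z)$ and $(p',c)-\nabla f_0(z')$ are orthogonal to $E$. The shortest $\zeta\in E$ with first component $x-x'$ satisfies $|\zeta|\le L_E|x-x'|$, and
$$\langle x-x',p-p'\rangle=\langle\zeta,\nabla f_0(z)-\nabla f_0(z')\rangle .$$
This gives (6). The continuous map $s_c$ is thus Lipschitz on each of finitely many closed sets covering the ball. Adding these estimates along a segment shows that it is Lipschitz on the ball. □

**Remark 3.1** Combining Sard's theorem with a stratification of a graph follows Ioffe [13]. The tangent spaces of $G$ were studied by Rockafellar [20], and Gfrerer and Outrata [11] use their limits to characterize tilt stability. The step specific to our setting is (4), which turns transversality in $c$ alone into stability in $y$ for every $x$. For linear semidefinite programs there is a precedent: transversality gives dual nondegeneracy (Shapiro [22]), which Chan and Sun [5] relate to the primal strong second-order condition.

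We now turn to (BPO). The exceptional set $\Sigma$ depends on neither $F$ nor $X$.

**Theorem 3.2** *Let $f$ be stratifiable, $c\notin\Sigma$ and $\Gamma_c\ne\emptyset$. Let $F$ be locally Lipschitz, $X$ closed, $\bar x\in X\cap\operatorname{int}D$ and $\bar y=s_c(\bar x)$.*

*i) The pair $(\bar x,\bar y)$ locally solves (BPO) if and only if $\bar x$ locally solves the optimistic problem, and if and only if $\bar x$ locally solves the pessimistic problem.*

*ii) If $(\bar x,\bar y)$ is a local solution, then for some $\lambda>0$ it locally minimizes $F+\lambda(f_c-\varphi_c)^{1/2}$ on $X\times\mathbb R^m$.*

*iii) Let $(\bar x,\bar y)$ be a local solution. Assume that $\bar x\in\operatorname{int}X$ or that $f$ has one of the forms in Theorem 3.1 v). Then for every $p\in\partial\varphi_c(\bar x)$ there is $v\in\mathbb R^m$ with*
$$0\in\partial F(\bar x,\bar y)+\partial^2f(\bar x,\bar y\,|\,p,c)(0,v)+N_X(\bar x)\times\{0\}. \tag{7}$$

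*iv) If $f=f_0(x,y)+\delta_K(y)$ as in Theorem 3.1 v), then*
$$\big(\nabla^2_{yy}f_0(\bar x,\bar y)v,\ v\big)\in N_{\operatorname{gph}N_K}\big(\bar y,\ c-\nabla_yf_0(\bar x,\bar y)\big)\ \Longrightarrow\ v=0 .$$
*In particular, the qualification conditions of [6, Theorems 3.3 and 3.5] hold.*

**Proof:** Assertion i) follows from the continuity of $s_c$. For ii), quadratic growth gives
$$|y-s_c(x)|\le\alpha^{-1/2}\big(f_c(x,y)-\varphi_c(x)\big)^{1/2}$$
near $(\bar x,\bar y)$. Combine this with $F(x,s_c(x))\ge F(\bar x,\bar y)$ for nearby $x\in X$ and the Lipschitz property of $F$.

iii) Suppose first that $\bar x\in\operatorname{int}X$. Then $(\bar x,\bar y,p,c)$ locally minimizes $F$ on $G\cap\{q=c\}$. A regular normal to $G$ is orthogonal to the stratum through its base point. By condition (a), so is a basic normal. Since $c\notin\Sigma$, the only basic normal of the form $(0,0,0,v)$ is zero. The intersection rule and the Fermat rule [21, Theorems 6.42 and 8.15] give $\zeta\in\partial F(\bar x,\bar y)$ and $v$ with $(-\zeta,0,-v)\in N_G(\bar x,\bar y,p,c)$. This is (7).

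In the other case $F(x,s_c(x))$ is Lipschitz near $\bar x$. By exact penalization, $(\bar x,\bar y)$ locally minimizes $F+L\operatorname{dist}(x,X)$ on $\operatorname{gph}S_c$ for large $L$. Apply the first case and the subdifferential sum rule.

iv) The point $\bar y$ is the unique minimizer of a convex problem whose objective depends continuously on $(x,q)$. So $S_q(x)$ is nonempty and tends to $\bar y$ as $(x,q)\to(\bar x,c)$. Inserting $p=\nabla_xf_0(x,y)$ in (3) shows that $(x,q)\mapsto S_q(x)$ is single-valued and Lipschitz near $(\bar x,c)$. Consequently, a basic normal to its graph vanishes whenever its $y$-component does.

This graph is the preimage of $\operatorname{gph}N_K$ under the submersion $(x,q,y)\mapsto(y,q-\nabla_yf_0(x,y))$. By [21, Exercise 6.7], the normal in the statement produces a normal to the graph with $y$-component $0$ and $q$-component $v$. Hence $v=0$. □

The following examples show the role of the assumptions.

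**Example 3.1** Partial convexity does not suffice. Take $f=y^4/4-xy$, $F=y$ and $X=[-c,\infty)$. For every $c$ the solution is $(-c,0)$, and the $y$-component of (7) reads $0=1$.

**Example 3.2** The exponent $1/2$ is sharp. Let
$$f(x_1,x_2,y)=\tfrac12y^2+\max\{(y-x_1)^2-x_2,\ 0\}.$$
For $0<\sigma\le t\le3\sigma$ the optimality condition gives $s_c(c-t,\sigma^2)=c-t+\sigma$. Passing from $\sigma=t$ to $\sigma=t/2$ changes $x$ by $3t^2/4$ and the solution by $t/2$. Thus, for every $c$, no larger Hölder exponent holds near $(c,0)$.

**Example 3.3** Uniqueness need not extend to the boundary of $D$. Let $f$ be the indicator of $\{|x+y|+|x-y|\le2\}$ in $\mathbb R^2\times\mathbb R^2$. For every $c$, a unit vector $x$ orthogonal to $c$ gives $S_c(x)=[-x,x]$.

At an exceptional cost, even smooth fully convex problems can reproduce every convex-valued reaction map with compact graph. The next statement is a smooth, set-valued version of a theorem of Baes, Diehl and Necoara [1].

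**Proposition 3.1** *Let $X$ be compact, and let $S:X\rightrightarrows\mathbb R^m$ have compact graph and nonempty convex values. There is a convex $C^\infty$ function $f$ with $S_0=S$ on $X$.*

**Proof:** Let $x_0\in X$ and $y_0\notin S(x_0)$. Strict separation and compactness give a function $\ell=\langle a,y\rangle-b-L|x-x_0|^2$, $L>0$, that is positive at $(x_0,y_0)$ and nonpositive on $\operatorname{gph}S$. Countably many such functions $\ell_j$ exclude all these pairs.

Let $\vartheta$ be smooth and convex, with $0\le\vartheta'\le1$, and vanish exactly on $(-\infty,0]$. Put $f=|x|^2+\sum_j\varepsilon_j\vartheta(\ell_j)$, where the $\varepsilon_j>0$ are so small that the series converges locally in every $C^k$ and $\sum_j\varepsilon_jL_j\le1$. Each $\vartheta(\ell_j)+L_j|x|^2$ has positive semidefinite Hessian, so $f$ is convex. For $x\in X$ we have $f(x,y)\ge|x|^2$, with equality exactly when $y\in S(x)$. □

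## 4 Finitely smooth lower-level problems

For $k\ge3$ let $\mathcal F_k$ be the class of finite convex $C^k$ functions on $\mathbb R^n\times\mathbb R^m$. Let $\mathcal F_2$ be the class of *all* proper lower semicontinuous convex functions.

**Theorem 4.1** *Let $k\ge2$ and $f\in\mathcal F_k$. Then almost every cost has*

*i) unique reactions if $k\ge n$;*

*ii) growth of every order $\gamma>4n$ if $k\ge n+1$;*

*iii) growth of order $2$ if $k\ge n+2$.*

We first treat a follower with one variable. In the lemma and in the proof of the theorem, *$k$-smooth* means $C^k$ if $k\ge3$, and having a locally Lipschitz gradient if $k=2$.

**Lemma 4.1** *Let $h$ be convex and $k$-smooth on an open convex set $V\subseteq\mathbb R^n\times\mathbb R$. Put*
$$E(x,t,v):=h(x,t+v)-h(x,t)-\partial_th(x,t)v .$$

*a) If $k\ge n$, then for almost every $s$ we have $E(x,t,v)>0$ whenever $\partial_th(x,t)=s$ and $v\ne0$.*

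*b) Let $k=n+1$ and $\gamma>4n$, and let $V_0\subset V$ be compact. For almost every $s$ there is $\rho>0$ such that $E(x,t,v)>|v|^\gamma$ whenever $(x,t)\in V_0$, $\partial_th(x,t)=s$ and $0<|v|\le\rho$.*

**Proof:** Let $\ell$ be the affine tangent function of $h$ at $(x,t)$, so that $h-\ell\ge0$ on $V$. Put $u_{a,b}:=h(\cdot,b)-h(\cdot,a)$.

a) If $E(x,t,v)=0$, then $h-\ell$ and its gradient vanish on the segment from $(x,t)$ to $(x,t+v)$. For rational $a<b$ between $t$ and $t+v$, the number $s(b-a)$ is then a critical value of $u_{a,b}$. Apply (S1) or (S2) to these countably many functions.

b) By a finite covering we may assume that $V_0$ is a closed ball times a closed interval. Below, $C\ge1$ denotes constants independent of $\delta$. Let $\delta=2^{-j}$ be small, and suppose that $E(x,t,v)\le|v|^\gamma$ with $2\delta\le|v|<4\delta$. Put $\varepsilon=(4\delta)^\gamma$.

Between $t$ and $t+v$ there is an interval $[a,a+\delta]$ with $a\in\delta\mathbb Z$. By convexity, $h-\ell\le\varepsilon$ at $(x,a)$ and at $(x,a+\delta)$. Since $h-\ell$ is nonnegative with Lipschitz gradient near $V_0$, a step of length $\sqrt\varepsilon$ against the gradient shows that $|\nabla(h-\ell)|\le C\sqrt\varepsilon$ at both points. Hence
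$$|\nabla u_{a,a+\delta}(x)|\le C\sqrt\varepsilon=:r^n,\qquad |u_{a,a+\delta}(x)-s\delta|\le\varepsilon\le r^{n+1}.$$

By (S3), for each $a$ the number $s\delta$ lies in a set of measure at most $Cr$. There are at most $C/\delta$ values of $a$. So $s$ lies in a set of measure at most
$$Cr\delta^{-2}\le C\delta^{\gamma/(2n)-2}.$$
These bounds are summable over $j$, and the Borel–Cantelli lemma gives b). □

**Proof of Theorem 4.1:** Assertion iii) follows from Proposition 2.1 and Theorem 3.1. The classes $\mathcal F_k$ decrease with $k$, so we take $k=\max\{n,2\}$ in i) and $k=n+1$ in ii). It suffices to consider rational $\gamma$. If $k=2$, we use (2) to replace $f$ by $e$. Thus $f$ is finite and $k$-smooth. Put
$$\Delta(z,v):=f(x,y+v)-f(x,y)-\langle\nabla_yf(z),v\rangle .$$

*Step 1: one coordinate.* Fix an index $i$. Write $y=(\hat y,t)$ with $t=y_i$, and split $c=(d,s)$ and $v=(\hat v,v_i)$ in the same way. Define the convex function
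$$h_d(x,t):=\inf_{\hat y}\{f(x,\hat y,t)-\langle d,\hat y\rangle\};$$
for $m=1$ it is $f$ itself. For a closed ball $O\subset\mathbb R^{n+m}$, call $(O,i)$ *admissible* if, for every $d\in\nabla_{\hat y}f(O)$, the function $h_d$ is finite and $k$-smooth on an open convex set containing the $(x,t)$-projection of $O$.

If $z\in O$ and $\nabla_yf(z)=(d,s)$, then $\hat y$ attains the infimum. Therefore $\partial_th_d(x,t)=s$ and
$$\Delta(z,v)\ge h_d(x,t+v_i)-h_d(x,t)-sv_i .$$
We claim that, for an admissible pair and almost every $c$, there is $\rho>0$ such that
$$\Delta(z,v)>0\ \text{ in case i)},\qquad\Delta(z,v)>|v_i|^\gamma\ \text{ in case ii)}, \tag{8}$$
whenever $z\in O$, $\nabla_yf(z)=c$, $|v|\le\rho$ and $v_i\ne0$.

Indeed, the costs admitting a violation with $1/j\le|v_i|\le|v|\le1/l$ form a compact set, so the exceptional set is Borel. By Lemma 4.1 it meets each line $\{d\}\times\mathbb R$ in a null set. Fubini's theorem proves the claim.

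*Step 2: the case $k=2$.* Every pair is admissible. For $d\in\nabla_{\hat y}f(O)$, the convex function $h_d$ is finite at one point and nowhere $+\infty$, so it is finite everywhere. Also $h_d-\frac12|\cdot|^2$ is an infimum of concave functions, so $\nabla h_d$ is Lipschitz. Use (8) for all $i$ and for an exhausting sequence of balls. Choosing $i$ with $|v_i|\ge|v|/\sqrt m$ proves the assertions.

*Step 3: points of corank at most one, for $k\ge3$.* Suppose that $\operatorname{rank}\nabla^2_{yy}f(\bar z)\ge m-1$. For some $i$, the block $\nabla^2_{\hat y\hat y}f$ is positive definite on a ball $O$ around $\bar z$. By the implicit function theorem, the minimizer defining $h_d$ is locally a $C^{k-1}$ function of $(x,t,d)$. The gradient of $h_d$ equals $\nabla_{(x,t)}f$ at this minimizer, so $h_d$ is $C^k$. After shrinking $O$, the pair $(O,i)$ is admissible.

Taylor's formula gives $L,\alpha>0$ with $\Delta(z,v)\ge\alpha|v|^2$ whenever $z$ and $z+(0,v)$ lie in $O$ and $|\hat v|\ge L|v_i|$. All other directions satisfy $|v|\le(1+L)|v_i|$ and are covered by (8).

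The interiors of countably many such balls cover all points of corank at most one. So for almost every $c$, at each of these points with $\nabla_yf=c$, the solution is unique in case i) and has locally uniform growth of order $\gamma$ in case ii).

*Step 4: higher corank, for $k\ge3$ and $m\ge2$.* The full Hessian of $f$ is positive semidefinite, so $\nabla^2_{yy}f\,v=0$ implies $\nabla^2f\,(0,v)=0$. Hence the $C^{k-1}$ map $g:=\nabla_yf$ has the same rank as $\nabla^2_{yy}f$. Let $Z$ be the set where this rank is at most $m-2$.

In case ii) we have $n\ge2$, so $m-2+(n+2)/n\le m$. By (S1) the set $g(Z)$ is null, and Step 3 proves ii).

In case i) we have $k=n\ge3$. Restrict $g$ to a hyperplane $H=\{y_i=a\}$ with $a$ rational. Since $m-2+(n+1)/(n-1)\le m$, the set $g(Z\cap H)$ is null by (S1). Every nontrivial segment in a solution set meets one of these countably many hyperplanes. For almost every $c$ the meeting point lies outside $Z$, which contradicts Step 3. □

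**Remark 4.1** Uniqueness for $k=2$ is a statement about segments in a convex surface. It belongs to the theory of Ewald, Larman and Rogers [9], and for $n=1$ it is essentially the theorem of Larman and Rogers [17]. The link between such segments and differences of convex functions appears in Pavlica and Zajíček [18], who also study faces parallel to a fixed subspace. We claim no novelty for this qualitative nonsmooth case.

We now prove that all three thresholds are sharp. The nested cubes below are in the tradition of Whitney's counterexample [24]. The additional task is to preserve joint convexity.

**Theorem 4.2** *Let $m\ge1$. In each case below there are a finite convex function $f$ of the stated smoothness and a nonempty open set of costs, every one of which lacks the stated property:*

*i) class $C^{n+1}$ and growth of order $\gamma$, for any given $\gamma<4n$;*

*ii) class $C^n$ and growth of order $\gamma$, for any given $\gamma<\infty$, provided $n\ge2$;*

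*iii) class $C^{n-1}$ and unique reactions, provided $n\ge3$.*

**Proof:** We may take $m=1$, since further variables can be added with a quadratic cost. If a $C^2$ function $h$ satisfies
$$\|\nabla^2_{xx}h\|\le C,\qquad|\nabla_x\partial_yh|^2\le C\,\partial_y^2h \tag{9}$$
everywhere, with $C>0$, then $f=h+C|x|^2$ has positive semidefinite Hessian. Adding $C|x|^2$ affects neither the reactions nor their growth. So it suffices to construct $h$.

Fix a smooth $\chi:\mathbb R^n\to[0,1]$, supported in $(-1,1)^n$ and equal to $1$ on $[-\frac12,\frac12]^n$. For a large even integer $N$ put $\lambda=1/(2N)$ and $r_j=\lambda^j$. Constants $C$ may depend on $N$ but not on $j$.

*Parameters for i) and ii).* Fix $A>2$ and a smooth function $R$, supported in $(1-A,A-1)$, such that
$$R(t)=t^2/2\ \text{ for }|t|\le1,\qquad R''\le1 .$$
To obtain $R''$, start from an even bump with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Subtract bumps at $\pm3$ and add bumps at $\pm T$ so that the zeroth and first moments on $(0,\infty)$ vanish. The added mass is $O(1/T)$, so $R''\le1$ for large $T$.

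Let $k=n+1$ in i) and $k=n$ in ii). Choose $\theta$ with $(k-n)/2<\theta<1$, and put
$$\beta=\lambda^\theta,\quad\mu=4AN^{-n},\quad\delta_j=\beta^j,\quad a_j=\mu^j,\quad\tau_j=(a_j\delta_j/r_j)^2 .$$
For large $N$ we have
$$\mu<1,\qquad\beta\le\frac1{3A},\qquad\sigma:=\mu\beta^2\lambda^{-k}<1 .$$
Since $k\ge2$, this gives $a_j\delta_j^2/r_j^2\le1$ and $\tau_j\le a_j$.

*The boxes.* A box of generation $j$ with center $(\xi,\eta)$ is the set
$$B=\{|x-\xi|_\infty<r_j,\ |y-\eta|<A\delta_j\}.$$
Its *core* is $\{|x-\xi|_\infty\le r_j/2,\ |y-\eta|\le\delta_j\}$. Each box will be either *continuing* or *terminal*. It carries a number $c_B$ and the interval $I_B=c_B+a_j\delta_j[-\frac12,\frac12]$.

We construct smooth functions $h_j$ such that, on the core of every continuing box of generation $j$,
$$h_j\text{ does not depend on }x,\qquad\partial_yh_j=c_B+a_j(y-\eta). \tag{10}$$
Begin with $h_0=y^2/2$ and one continuing box, centered at the origin, with $c_B=0$.

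Let $B$ be a continuing box of generation $j-1$ with center $(\xi,\eta)$. Split the $x$-cube of its core into $N^n$ cubes of side $2r_j$, and group them into $N^n/2$ pairs. Consider the points $\eta_i=\eta+i\mu\delta_j$, $i\in\mathbb Z$, with $|\eta_i-\eta|\le(\delta_{j-1}+\mu\delta_j)/2$. Over the pair of cubes numbered $i$ modulo $N^n/2$, place two boxes of generation $j$ at height $\eta_i$, one continuing and one terminal. Give both the number $c_B+a_{j-1}(\eta_i-\eta)$.

Heights over the same cube differ by at least $\mu\delta_jN^n/2=2A\delta_j$, so the new boxes are disjoint. They lie in the core of $B$ because $\beta\le1/(3A)$. Consecutive numbers differ by $a_j\delta_j$, so the intervals of the new boxes of either type cover $I_B$.

*The functions.* For a box $B$ of generation $j$ with center $(\xi,\eta)$, put $(\kappa_B,\epsilon_B)=(a_j,0)$ if it is continuing and $(\kappa_B,\epsilon_B)=(\tau_j,1)$ if it is terminal. Summing over these boxes, define
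$$h_j=h_{j-1}-\sum_B(a_{j-1}-\kappa_B)\,\delta_j^2\,\chi\Big(\frac{x-\xi}{r_j}\Big)R\Big(\frac{y-\eta}{\delta_j}-\epsilon_B\frac{x_1-\xi_1}{r_j}\Big).$$
Each summand is supported in its box, and (10) is preserved. Since $r_j\le\delta_j\le1$,
$$\|h_j-h_{j-1}\|_{C^k}\le Ca_j\delta_j^2r_j^{-k}=C\sigma^j .$$
Thus $h_j$ converges to a $C^k$ function $h$.

In a box of generation $j$, the inequality $\chi R''\le1$ and property (10) for $h_{j-1}$ give
$$\partial_y^2h_j\ge\kappa_B\ge\tau_j,\qquad|\nabla_x\partial_yh_j|\le C\frac{a_j\delta_j}{r_j}=C\sqrt{\tau_j},\qquad\|\nabla^2_{xx}h_j\|\le C\frac{a_j\delta_j^2}{r_j^2}\le C .$$
Elsewhere $h_j$ agrees locally with $h_{j-1}$. By induction all $h_j$ satisfy (9) with one constant, and hence so does $h$.

*Failure of growth.* Let $|c|\le\frac12$ and $j\ge1$. Some terminal box $B$ of generation $j$, with center $(\xi,\eta)$, has $c\in I_B$. On this box $h=h_j$. Put
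$$t=\frac{c-c_B}{a_{j-1}\delta_j}\in[-\tfrac12,\tfrac12],\qquad x=\xi+(tr_j,0,\dots,0),\qquad y=\eta+t\delta_j .$$
Substitution gives
$$h(x,y+v)-h(x,y)-cv=\tfrac12\tau_jv^2\quad\text{for }|v|\le\delta_j .$$
So $y\in S_c(x)$, and at $v=\delta_j$ the optimality gap equals $\frac12\delta_j^{\gamma_N}$, where
$$\gamma_N=\frac{2\log(\mu\beta^2/\lambda)}{\log\beta}\longrightarrow\frac{2(n+2\theta-1)}{\theta}\quad\text{as }N\to\infty .$$

As $j$ varies, the corresponding points stay in a compact subset of $\Gamma_c$. Hence growth of every order $\gamma<\gamma_N$ fails. In i), the limiting value tends to $4n$ as $\theta\downarrow\frac12$. In ii), it tends to infinity as $\theta\downarrow0$. Choosing first $\theta$ and then $N$ proves both assertions.

*Proof of iii).* Let $k=n-1\ge2$, $N>2^k$ and $M=N^n$. We now use cubes in $\mathbb R^n$ only. A cube of generation $j$ has side $2r_j$, and its concentric closed core has side $r_j$. Start with one cube of generation $0$, and split every core into $M$ cubes $Q$ of the next generation, labeled $i(Q)=0,\dots,M-1$. With $\xi_Q$ the center of $Q$, put
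$$U_j(x)=M^{-j}\sum_{Q\text{ of generation }j}i(Q)\,\chi\Big(\frac{x-\xi_Q}{r_j}\Big),\qquad U=\sum_{j\ge1}U_j,\qquad W=|\nabla U|^2 .$$

We have $\|U_j\|_{C^k}\le C(2^k/N)^j$, so $U\in C^k$. At each point at most one $\nabla U_j$ is nonzero, so $W=\sum_j|\nabla U_j|^2$. The $j$-th term has $C^k$ norm at most $CM^{-2j}r_j^{-k-2}\le C(2^k/N)^{2j}$, so $W\in C^k$ as well. Since $W\ge0$ has bounded Hessian, $|\nabla W|^2\le CW$.

Take a smooth compactly supported $\omega$ equal to $1$ on $[-2,2]$. Take a smooth convex $\psi$ that vanishes on $[-1,1]$ and has $\psi''\ge1$ for $|y|\ge2$. Define
$$h(x,y)=\omega(y)\big(yU(x)+y^2W(x)\big)+L\psi(y).$$
The derivatives $\nabla^2_{xx}h$ and $\nabla_x\partial_yh$ are bounded. For $|y|\le2$ we have $\partial_y^2h\ge2W$ and $|\nabla_x\partial_yh|^2\le CW$. For $|y|\ge2$ we have $\partial_y^2h\ge1$ if $L$ is large. Thus (9) holds.

Finally, let $c\in[0,1]$. Its expansion in base $M$ selects nested cubes whose cores have a common point $x$. There $U(x)=c$ and $W(x)=0$. Hence $h(x,y)=cy$ for $|y|\le1$, and convexity gives $[-1,1]\subseteq S_c(x)$. □
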